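# A Sharp Threshold for Barzilai-Borwein Steps in Computing Dominant Generalized Eigenspace

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian algorithm of Xu and Li (2020) for a top-$k$ generalized eigenspace of a matrix pair $(\mathbf A,\mathbf B)$ takes its gradients in the metric $\mathbf B$, but computes its Barzilai-Borwein step-sizes in the Euclidean metric. We ask how far apart the two metrics may be. Let $\gamma$ be the relative structured eigenvalue gap. We prove that the threshold for local convergence is $\kappa(\mathbf B)=1+\sqrt{8\gamma}+O(\gamma^{2/3})$. Below it, the algorithm converges linearly near the solution space, for every block size, with inexact gradients, and even if the $k$-th eigenvalue is repeated. Above it, there is a pair of $5\times5$ positive definite matrices for which an open set of initial points, accumulating at the solution, is attracted to a cycle of period 16. Thus an arbitrarily small mismatch of the metrics can destroy convergence. Two simple changes of the step-size remove the dependence on the gap.

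## 1 INTRODUCTION

Let $\mathbf A,\mathbf B\in\mathbb R^{n\times n}$ be symmetric, with $\mathbf B$ positive definite. Canonical correlation analysis, discriminant analysis, and many other tasks call for a dominant generalized eigenspace of such a pair, i.e., for a solution of

$$\max_{\mathbf X\in\mathbb R^{n\times k}:\ \mathbf X^\top\mathbf B\mathbf X=\mathbf I} f(\mathbf X)=\tfrac12\operatorname{tr}(\mathbf X^\top\mathbf A\mathbf X).\tag{1}$$

Xu and Li (2020) proposed the rgGenELinK algorithm for Problem (1). It combines inexact Riemannian gradients with alternating Barzilai-Borwein (BB) step-sizes and uses no line search. It performed very well in their experiments. Their theory covers constant or mixed step-sizes, and leaves the BB scheme to future work.

They name three ways in which their step-size departs from the exact Riemannian BB rule: there is no globalization, there is no parallel transport, and the gradients are inexact. There is also a fourth. The gradient is defined by the inner product $\operatorname{tr}(\mathbf V^\top\mathbf B\mathbf W)$, whereas the step-size is formed with $\operatorname{tr}(\mathbf V^\top\mathbf W)$. This discrepancy does not fade near a solution, and solving the subproblems more accurately does not reduce it. The Hessian is generally not self-adjoint in the inner product that measures it, so the classical BB theory does not apply. *How large may the condition number $\kappa(\mathbf B)$ be before this matters?*

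In this work, we answer the question up to lower-order terms. Local convergence holds for every pair with relative structured gap $\gamma$ if

$$\Big(\frac{\kappa(\mathbf B)-1}{\kappa(\mathbf B)+1}\Big)^2<\gamma(2-\gamma).\tag{2}$$

This condition is asymptotically sharp as $\gamma\to0$, including its constant. The failure beyond it occurs on an open set of initial points, and hence with positive probability under Gaussian initialization. To obtain it, we construct an unstable periodic orbit in which a single step out of eight overshoots. We then stabilize the orbit by adding one eigenvalue that acts as a feedback controller. No part of the proof is computer-assisted.

Section 2 reviews earlier work. Sections 3 and 4 describe the geometry and the algorithm. Section 5 presents the analysis, and Section 6 concludes. All proofs are in the supplementary material at the end.

## 2 RELATED WORK

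The guarantees of Ge et al. (2016), Allen-Zhu and Li (2017), and Xu and Li (2020) for Problem (1) do not cover BB step-sizes. These step-sizes (Barzilai and Borwein, 1988) were used on manifolds by Wen and Yin (2013) and Iannazzo and Porcelli (2018), together with a nonmonotone line search.

Without a line search, Raydan (1993) proved convergence on strictly convex quadratics, and Dai and Liao (2002) proved an R-linear rate. Local results at nondegenerate minimizers appear there and in Dai et al. (2006). Recent treatments are given by Yang and Yuan (2026a,b), the first of which allows weighted inner products that commute with the Hessian. The preconditioned method of Molina and Raydan (1996) also keeps the Hessian self-adjoint. Our convergence proof adapts Raydan's induction over the spectrum to a noncommuting inner product and to non-isolated solutions.

The closest work concerns unsymmetric linear systems. Dai et al. (2005) proved superlinear convergence in two variables under mild conditions. La Cruz and Raydan (2008) analyzed a globalized scheme, and Huang et al. (2024) gave a sufficient spectral condition for the short BB step. We are not aware of an earlier threshold for the mismatch between two metrics.

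On the negative side, Burdakov et al. (2019) showed that BB can fail on a strongly convex function when started away from its minimizer. Li et al. (2026) certified by computer an attracting cycle of gradient *directions* on a quadratic, along which the iterates converge, but only linearly. Like them, we separate the direction of the gradient from its size. In our example the iterates themselves cycle. The idea of stabilizing a periodic orbit by small feedback comes from control theory (Wonham, 1967; Ott et al., 1990). Here the feedback has to be built into the matrix pair.

## 3 RIEMANNIAN GEOMETRY AND NORMALIZATION

The feasible set of Problem (1) is the generalized Stiefel manifold (Absil et al., 2008). In the metric $\mathbf B$, with norm $\|\mathbf V\|_{\mathbf B}=\|\mathbf B^{1/2}\mathbf V\|_F$, the Riemannian gradient is

$$\mathbf R(\mathbf X)=(\mathbf B^{-1}-\mathbf X\mathbf X^\top)\mathbf A\mathbf X.$$

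Let $\lambda_1\ge\dots\ge\lambda_n$ be the generalized eigenvalues. We assume that $k<n$ and $L=\lambda_1-\lambda_n>0$.

The lemmas and proofs use *normalized coordinates*. We replace $\mathbf X$ by $\mathbf B^{1/2}\mathbf X$, $\mathbf A$ by $(\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}-\lambda_1\mathbf I)/L$, and each step-size $\alpha$ by $\alpha L$. Then $\mathbf X^\top\mathbf X=\mathbf I$, $\|\mathbf A\|_2=1$, and $\mathbf R(\mathbf X)=(\mathbf I-\mathbf X\mathbf X^\top)\mathbf A\mathbf X$. The norm $\|\cdot\|_{\mathbf B}$ becomes the Frobenius norm, written $\|\cdot\|$. The original Euclidean inner product becomes

$$\langle\mathbf V,\mathbf W\rangle_{\mathbf G}=\operatorname{tr}(\mathbf V^\top\mathbf G\mathbf W),\qquad \mathbf G=\mathbf B^{-1}.$$

We write $\kappa=\kappa(\mathbf B)=\kappa(\mathbf G)$ and $\delta=(\kappa-1)/(\kappa+1)$.

## 4 THE ALGORITHM

Algorithm 1 restates rgGenELinK in the original coordinates.

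> **Algorithm 1** (Xu and Li, 2020). Given a feasible $\mathbf X_0$ and $\alpha_0>0$, do the following for $t=0,1,\dots$
>
> 1. Compute an approximation $\widehat{\mathbf R}_t$ of $\mathbf R_t=\mathbf R(\mathbf X_t)$ with $\mathbf X_t^\top\mathbf B\widehat{\mathbf R}_t=\mathbf 0$. Stop if it vanishes.
> 2. If $t\ge1$, let $\mathbf S_t=\mathbf X_t-\mathbf X_{t-1}$ and $\mathbf Y_t=\widehat{\mathbf R}_t-\widehat{\mathbf R}_{t-1}$, and form the long and short steps
> $$\alpha_t^{\rm L}=\frac{\|\mathbf S_t\|_F^2}{|\operatorname{tr}(\mathbf S_t^\top\mathbf Y_t)|},\qquad \alpha_t^{\rm S}=\frac{|\operatorname{tr}(\mathbf S_t^\top\mathbf Y_t)|}{\|\mathbf Y_t\|_F^2}.$$
> Set $\alpha_t=\alpha_t^{\rm L}$ for even $t$ and $\alpha_t=\alpha_t^{\rm S}$ for odd $t$.
> 3. Obtain $\mathbf X_{t+1}$ from $\mathbf X_t+\alpha_t\widehat{\mathbf R}_t$ by Gram-Schmidt in the metric $\mathbf B$.

Line 10 of the original listing has $\|\mathbf S_t\|_F^2$ in the denominator of the odd step, which gives a curvature rather than a step-size. We read this as a misprint for the standard short step.

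We say that the gradients are *$\varepsilon$-accurate* if $\|\widehat{\mathbf R}_t-\mathbf R_t\|_{\mathbf B}\le\varepsilon\|\mathbf R_t\|_{\mathbf B}$ for all $t$. As Xu and Li observed, their warm start for $\mathbf B^{-1}\mathbf A\mathbf X_t$ has error exactly $-\mathbf R_t$. Hence $O(\sqrt\kappa\log(2/\varepsilon))$ conjugate gradient iterations per step give this accuracy.

## 5 ANALYSIS

We first state the two theorems, and then the lemmas behind them.

**Structure of Solution Space** Let $\mathcal U$ be the set of solutions of Problem (1), and put $\lambda_0=+\infty$ and $\lambda_{n+1}=-\infty$. If $\lambda_k>\lambda_{k+1}$, let $k'=k''=k$. Otherwise let $\lambda_{k'+1},\dots,\lambda_{k''}$ be all the copies of $\lambda_k$. The structured gap of Xu and Li (2020) and its relative version are

$$\Delta_\dagger=\min\{\lambda_{k'}-\lambda_{k'+1},\ \lambda_{k''}-\lambda_{k''+1}\},\qquad \gamma=\Delta_\dagger/L\in(0,1].$$

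**Theorem 5.1** *Suppose that one of the following holds:*

*a) $\delta^2<\gamma(2-\gamma)$, and $\alpha_t$ is any number in $[\alpha_t^{\rm S},\alpha_t^{\rm L}]$ for each $t\ge1$;*

*b) $\kappa<7+4\sqrt3$, and $\alpha_t=\|\mathbf S_t\|_F/\|\mathbf Y_t\|_F$ for each $t\ge1$.*

*Then there are $\varrho,\varepsilon,C>0$ and $q<1$, depending only on $\gamma$, $\kappa$, and $\alpha_0L$, with the following property. If the gradients are $\varepsilon$-accurate and $\|\mathbf X_0-\mathbf U\|_{\mathbf B}\le\varrho$ for some $\mathbf U\in\mathcal U$, then the iterates stop at or converge to some $\mathbf X_\infty\in\mathcal U$, and*

$$\|\mathbf X_t-\mathbf X_\infty\|_{\mathbf B}\le Cq^t\|\mathbf X_0-\mathbf U\|_{\mathbf B}.$$

Case a) includes Algorithm 1.

**Theorem 5.2** *There are absolute constants $C,\gamma_0>0$ such that the following holds for all $0<\gamma\le\gamma_0$ and $\alpha_0>0$. There is a pair of $5\times5$ positive definite matrices with relative gap $\gamma$ at $k=1$, solution space $\mathcal U=\{\pm\mathbf u_1\}$, and*

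$$\kappa(\mathbf B)\le1+\sqrt{8\gamma}+C\gamma^{2/3},$$

*on which Algorithm 1 with exact gradients has an asymptotically stable orbit of period 16 that is disjoint from $\mathcal U$. This orbit attracts an open set of feasible initial points $\mathbf X_0$ whose closure contains $\mathbf u_1$.*

Let $\kappa^*(\gamma)$ be the infimum of $\kappa(\mathbf B)$ over the instances of relative gap $\gamma$ on which Algorithm 1 with exact gradients is not locally convergent. The two theorems give

$$\kappa^*(\gamma)=1+\sqrt{8\gamma}+O(\gamma^{2/3}).$$

**Curvature in the Wrong Metric** Raydan's argument needs one property: when the gradient has no components with curvature below $a$, the measured curvature must exceed $a/2$. The first lemma shows when this survives a change of the inner product.

**Lemma 5.3** *Let $\mathcal M$ be self-adjoint in the Frobenius inner product, and let $\mathbf V$ lie in its spectral subspace for $[a,1]$, where $0<a\le1$. With $c=(1-\delta^2)^{-1/2}$, we have*

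$$\langle\mathbf V,\mathcal M\mathbf V\rangle_{\mathbf G}\ge\frac{a+1-c(1-a)}2\,\|\mathbf V\|_{\mathbf G}^2,\qquad \|\mathcal M\mathbf V\|_{\mathbf G}\ge\frac ac\,\|\mathbf V\|_{\mathbf G}.$$

The Hessian is singular because solutions are not isolated. The next lemma shows that the gradient nearly avoids its kernel.

**Lemma 5.4** *For $\mathbf U\in\mathcal U$, let $\mathcal M\mathbf V=(\mathbf I-\mathbf U\mathbf U^\top)(\mathbf V\mathbf U^\top\mathbf A\mathbf U-\mathbf A\mathbf V)$. Then $\mathcal M$ is self-adjoint with spectrum in $\{0\}\cup[\gamma,1]$, and $D\mathbf R(\mathbf U)[\mathbf V]=-\mathcal M\mathbf V$ whenever $\mathbf U^\top\mathbf V=\mathbf 0$. If $\mathbf X$ is feasible and $\|\mathbf X-\mathbf U\|\le\theta\le\gamma/8$, the component of $\mathbf R(\mathbf X)$ in $\ker\mathcal M$ has norm $O(\theta/\gamma)\|\mathbf R(\mathbf X)\|$.*

**Return Map** For Theorem 5.2, let $h=\gamma^{1/6}$ and index the normalized coordinates by $0,\dots,4$. We take $\mathbf A=-\operatorname{diag}(0,\mathbf M)$, where

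$$\mathbf M=\operatorname{diag}(\sigma_1,\dots,\sigma_4)=\operatorname{diag}(h^6,\ \ell h^2,\ 1,\ 1-\nu h^2).$$

The symmetric matrix $\mathbf G$ has unit diagonal, and its only nonzero entries above the diagonal are

$$G_{13}=bh^3,\qquad G_{14}=\tfrac{5\sqrt2}{16}h^7,\qquad G_{24}=-\tfrac{45}{32}h^4,\qquad G_{34}=\beta h^6.\tag{3}$$

The parameters $(b,\ell,\nu,\beta)$ will be close to $(\sqrt2,2,4,-2)$.

Each coordinate has a role. The entry $G_{13}$ produces one step of length about $2/\gamma$ in every eight, which reflects coordinate 1 instead of shrinking it. Coordinates 2 and 3 keep the other seven steps too short to affect coordinate 1 much. Coordinate 4 is the controller.

Write an iterate as $x=(1,v)/\sqrt{1+\|v\|^2}$, and put $g=\mathbf Mv$, $w=g/g_1$, and $\rho=-x^\top\mathbf Ax$. A step of size $\alpha$ multiplies $x$ by $\mathbf I+\alpha(\mathbf A+\rho\mathbf I)$ and normalizes. It therefore acts exactly as

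$$g\mapsto(\mathbf I-\mathbf M/\mu)g,\qquad \mu=1/\alpha+\rho.$$

We number the iterates by $j=t+3$. Let $\mu_j$ be the value of $\mu$ computed from iterates $j$ and $j+1$. It comes from a long step for even $j$ and a short step for odd $j$, and

$$w_i^{(j+2)}=w_i^{(j+1)}\,\frac{\mu_j-\sigma_i}{\mu_j-\sigma_1}.\tag{4}$$

At $j=0$, and likewise at each multiple of 8, we describe the state by $\Theta=g_1^2$ and $\zeta=(z,\omega,u,D)$, where

$$w_2^{(0)}=h^3z,\qquad \mu_{-1}=\sigma_2-h^4\omega,\qquad w_3^{(0)}=h^3u,\qquad w_4^{(0)}=h^6Dw_3^{(0)}.$$

Eight steps send $(\zeta,\Theta)$ to $(F(\zeta,\Theta),\,\Theta e^{\phi(\zeta,\Theta)})$, where $\phi=\log r^2$ and $r=g_1^{(8)}/g_1^{(0)}$.

**Lemma 5.5** *For each sufficiently small $h>0$, there are parameters $(b,\ell,\nu,\beta)_\eta$ and states $\zeta_\eta$, analytic in $\eta$ near $0$, with $(b,\ell,\nu,\beta)_0=(\sqrt2,2,4,-2)+O(h)$. The corresponding $F$ and $\phi$ are analytic in $(\zeta,\Theta,\eta)$ near $(\zeta_0,0,0)$, and satisfy:*

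*i) $F=\zeta_\eta$ and $r=-1$ at $(\zeta,\Theta)=(\zeta_\eta,\eta)$;*

*ii) $\mathbf J=\partial_\zeta F$ has spectral radius less than 1 at $(\zeta_0,0,0)$;*

*iii) $E=\partial_\Theta\phi+\partial_\zeta\phi\,(\mathbf I-\mathbf J)^{-1}\partial_\Theta F$ is negative there.*

Property ii) says that the direction of the gradient is stable. Property iii) says that its growth slows down as its size increases. The last lemma, a standard bifurcation argument, combines them.

**Lemma 5.6** *Under i)-iii), there is a neighborhood $\mathcal N$ of $(\zeta_0,0)$ such that, for all small $\eta>0$, the fixed point $(\zeta_\eta,\eta)$ is asymptotically stable and attracts every point of $\mathcal N$ with $\Theta>0$.*

We close with three remarks. **1)** If the BB quotients are formed in the metric $\mathbf B$, the proof of Theorem 5.1 applies with $\mathbf G=\mathbf I$, so local linear convergence holds for *every* pair. This costs at most one more product with $\mathbf B$ per iteration. If Euclidean products are kept, Case b), which uses the step of Dai et al. (2015), tolerates $\kappa(\mathbf B)\le13.9$ whatever the gap. **2)** Along our cycle all measured curvatures are positive, so a safeguard on their sign would not help. The cycle also occurs with the ten inner iterations that Xu and Li use on real data, since conjugate gradients are exact after five iterations when $n=5$. **3)** Theorem 5.1 is local, and we have not optimized its rate. The basin that we exhibit in Theorem 5.2 is thin. We do not claim that a typical run fails, so there is no conflict with the reported experiments.

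## 6 CONCLUSION

We studied BB step-sizes that are measured in a different metric from the gradient. For dominant generalized eigenspace computation, the mismatch $\kappa(\mathbf B)-1$ that can always be tolerated is asymptotically $\sqrt{8\gamma}$. Within this range the BB scheme of rgGenELinK converges locally at a linear rate, whether or not the $k$-th eigenvalue is repeated. Just outside it, the algorithm can be captured by a stable cycle. It remains open whether failure can be likely under Gaussian initialization, and whether the constant $7+4\sqrt3$ is sharp.

## References

P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. In *ICML*, 2017.

J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8, 1988.

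O. Burdakov, Y.-H. Dai, and N. Huang. Stabilized Barzilai-Borwein method. *J. Comput. Math.*, 37, 2019.

Y.-H. Dai, M. Al-Baali, and X. Yang. A positive Barzilai-Borwein-like stepsize and an extension for symmetric linear systems. In *Numerical Analysis and Optimization*. Springer, 2015.

Y.-H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang. The cyclic Barzilai-Borwein method for unconstrained optimization. *IMA J. Numer. Anal.*, 26, 2006.

Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.*, 22, 2002.

Y.-H. Dai, L.-Z. Liao, and D. Li. An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations. In *Optimization and Control with Applications*. Springer, 2005.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. In *ICML*, 2016.

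R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders. An inexact augmented Lagrangian algorithm for unsymmetric saddle-point systems. Cahier du GERAD G-2024-30, 2024.

B. Iannazzo and M. Porcelli. The Riemannian Barzilai-Borwein method with nonmonotone line search and the matrix geometric mean computation. *IMA J. Numer. Anal.*, 38, 2018.

W. La Cruz and M. Raydan. Residual iterative schemes for large-scale nonsymmetric positive definite linear systems. *Comput. Appl. Math.*, 27, 2008.

D. Li, X. Jiang, and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

B. Molina and M. Raydan. Preconditioned Barzilai-Borwein method for the numerical solution of partial differential equations. *Numer. Algorithms*, 13, 1996.

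E. Ott, C. Grebogi, and J. A. Yorke. Controlling chaos. *Phys. Rev. Lett.*, 64, 1990.

M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.*, 13, 1993.

Z. Wen and W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 142, 2013.

W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 12, 1967.

Z. Xu and P. Li. A practical Riemannian algorithm for computing dominant generalized eigenspace. In *UAI*, PMLR 124, 2020.

S. Yang and Y.-X. Yuan. R-linear convergence of Barzilai-Borwein methods on strictly convex quadratics via closed-cone homogeneous dynamics. arXiv:2609.12100, 2026a.

S. Yang and Y.-X. Yuan. Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics. arXiv:2609.12084, 2026b.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 5.1

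### Proof of Lemma 5.3

Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that $|\langle\mathbf V_1,\mathbf V_2\rangle_{\mathbf G}|\le\delta\|\mathbf V_1\|_{\mathbf G}\|\mathbf V_2\|_{\mathbf G}$ for Frobenius-orthogonal $\mathbf V_1,\mathbf V_2$. Let $\Pi$ be an orthogonal projector, $x=\|\Pi\mathbf V\|_{\mathbf G}$, and $y=\|\mathbf V-\Pi\mathbf V\|_{\mathbf G}$. Then $\|\mathbf V\|_{\mathbf G}^2\ge x^2+y^2-2\delta xy\ge(1-\delta^2)x^2$. Moreover,

$$(x^2+y^2-2\delta xy)^2-(1-\delta^2)(x^2-y^2)^2=(\delta(x^2+y^2)-2xy)^2\ge0.$$

Hence

$$\|\Pi\mathbf V\|_{\mathbf G}\le c\|\mathbf V\|_{\mathbf G},\qquad |\langle\mathbf V,(2\Pi-I)\mathbf V\rangle_{\mathbf G}|=|x^2-y^2|\le c\|\mathbf V\|_{\mathbf G}^2.$$

On the spectral subspace for $[a,1]$, we have $\mathcal M=\frac{1+a}2I+\frac{1-a}2\mathcal K$, where $\mathcal K$ is a convex combination of reflections $2\Pi-I$. On the same subspace, $a\mathcal M^{-1}$ is a convex combination of orthogonal projectors. Both claims follow. ∎

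### Proof of Lemma 5.4

The projector $\mathbf P_\perp=\mathbf I-\mathbf U\mathbf U^\top$ commutes with $\mathbf A$. Thus $\mathcal M$ vanishes on matrices $\mathbf U\mathbf C$, and on their orthogonal complement it is self-adjoint with eigenvalues $(\lambda_i-\lambda_j)/L$ for $i\le k<j$. Each nonzero one lies in $[\gamma,1]$. The formula for $D\mathbf R(\mathbf U)$ follows by differentiating $\mathbf A\mathbf X-\mathbf X\mathbf X^\top\mathbf A\mathbf X$.

Let $\mathbf R=\mathbf R(\mathbf X)$. Since $\mathbf X^\top\mathbf R=\mathbf 0$, we have $\|\mathbf U^\top\mathbf R\|\le\theta\|\mathbf R\|$. This finishes the proof if $\lambda_k>\lambda_{k+1}$.

Otherwise, let $\lambda$ be the normalized value of $\lambda_k$, and let $\mathbf P$ project onto its eigenspace. Let $\Pi_{\mathbf X}$ be the spectral projector of $\mathbf X^\top\mathbf A\mathbf X$ for its $k-k'$ smallest eigenvalues. The remaining kernel component of $\mathbf R$ is $\mathbf P_\perp\mathbf P\mathbf R\Pi_{\mathbf U}$. Since $\|\mathbf X^\top\mathbf A\mathbf X-\mathbf U^\top\mathbf A\mathbf U\|_2\le2\theta$, the $\sin\Theta$ theorem (Davis and Kahan, 1970) gives $\|\Pi_{\mathbf X}-\Pi_{\mathbf U}\|_2=O(\theta/\gamma)$.

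Take a unit eigenvector $z$ of $\mathbf X^\top\mathbf A\mathbf X$ in the range of $\Pi_{\mathbf X}$, with eigenvalue $\vartheta$. Then $|\vartheta-\lambda|\le\gamma/4$, so $\lambda$ is the eigenvalue of $\mathbf A$ nearest to $\vartheta$. From $\mathbf Rz=(\mathbf A-\vartheta\mathbf I)\mathbf Xz$ we get $\|\mathbf Rz\|\ge|\lambda-\vartheta|$, and therefore

$$\|\mathbf P_\perp\mathbf P\mathbf Rz\|=|\lambda-\vartheta|\,\|\mathbf P\mathbf P_\perp\mathbf Xz\|\le\theta\|\mathbf Rz\|.$$

Summing squares over an eigenbasis gives $\|\mathbf P_\perp\mathbf P\mathbf R\Pi_{\mathbf X}\|\le\theta\|\mathbf R\|$, and the claim follows. ∎

### Proof of Theorem 5.1

All constants below depend only on $\gamma$, $\kappa$, and the normalized $\alpha_0$. Put $\underline\alpha=\min\{\alpha_0,\gamma/(8\kappa)\}$ and $\overline\alpha=\max\{\alpha_0,2/\gamma\}$. Let $\theta>0$ be small, and take $\varepsilon=\theta$.

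**Step 1: bounds on the step-sizes.** Suppose that $\|\mathbf X_t-\mathbf U\|\le\theta$ and $\alpha_t\in[\underline\alpha,\overline\alpha]$. Then $\|\mathbf R_t\|=O(\theta)$. Gram-Schmidt multiplies by the inverse Cholesky factor of $\mathbf I+\alpha_t^2\widehat{\mathbf R}_t^\top\widehat{\mathbf R}_t$, which is $\mathbf I+O(\|\mathbf R_t\|^2)$ in Frobenius norm. Also, $D\mathbf R$ is Lipschitz near $\mathbf U$ with an absolute constant. Lemma 5.4 thus gives, with errors of norm $O(\theta)\|\mathbf R_t\|$,

$$\mathbf S_{t+1}\approx\alpha_t\mathbf R_t,\qquad \mathbf R_{t+1}\approx(I-\alpha_t\mathcal M)\mathbf R_t,\qquad \mathbf Y_{t+1}\approx-\alpha_t\mathcal M\mathbf R_t.\tag{5}$$

In Case a), we have $c(1-\gamma)<1$. Define

$$Q(\mathbf V)=\langle\mathbf V,\mathcal M\mathbf V\rangle_{\mathbf G}/\|\mathbf V\|_{\mathbf G}^2,\qquad \chi=(1-c(1-\gamma))/4.$$

In Case b), we have $c<2$. Define

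$$Q(\mathbf V)=\|\mathcal M\mathbf V\|_{\mathbf G}/\|\mathbf V\|_{\mathbf G},\qquad \chi=\gamma(1/c-1/2)/2.$$

In both cases $0<\chi\le1/4$. For each $a\in[\gamma,1]$, Lemma 5.3 gives $Q\ge a/2+2\chi$ on the spectral subspace for $[a,1]$.

By (5), $1/\alpha_{t+1}\ge Q(\mathbf R_t)-O(\theta)$. The function $Q$ is Lipschitz on the unit sphere, with a constant depending only on $\kappa$. Let $\mathcal P_{<a}$ be the spectral projector of $\mathcal M$ for $[0,a)$. Then there is $\nu_0>0$ such that, for all small $\theta$,

$$\|\mathcal P_{<a}\mathbf R_t\|\le\nu_0\|\mathbf R_t\|\quad\Longrightarrow\quad 1/\alpha_{t+1}\ge a/2+\chi.\tag{6}$$

By Lemma 5.4 the hypothesis of (6) holds for $a=\gamma$, so $\alpha_{t+1}\le2/\gamma$. In Case a) this also applies to $\alpha_{t+1}^{\rm L}$. Furthermore, (5) gives $\|\mathbf Y_{t+1}\|_{\mathbf G}\le2\sqrt\kappa\|\mathbf S_{t+1}\|_{\mathbf G}$. Since $\alpha^{\rm S}\alpha^{\rm L}=\|\mathbf S\|_{\mathbf G}^2/\|\mathbf Y\|_{\mathbf G}^2$, we obtain $\alpha_{t+1}\ge\gamma/(8\kappa)$ in both cases. By induction, the step-sizes stay in $[\underline\alpha,\overline\alpha]$ as long as the iterates stay within $\theta$ of $\mathbf U$.

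**Step 2: a potential function.** Cover $[\gamma,1]$ by the bands $[a_i,a_i+\chi)$, where $a_i=\gamma+(i-1)\chi\le1$ and $1\le i\le I_0$. Let $b_i(t)$ be the norm of the component of $\mathbf R_t$ in band $i$, and let $b_0(t)$ be that of its kernel component.

Fix $t\ge1$ and $i\ge1$. If $\|\mathcal P_{<a_i}\mathbf R_{t-1}\|\le\nu_0\|\mathbf R_{t-1}\|$, then (6) gives $\underline\alpha\gamma\le\alpha_t\sigma\le2-\chi$ for all $\sigma$ in band $i$. The operator $I-\alpha_t\mathcal M$ then contracts this band by the factor $q_0=\max\{1-\chi,1-\underline\alpha\gamma\}$. Otherwise,

$$b_i(t+1)\le\|\mathbf R_{t+1}\|=O(\|\mathbf R_{t-1}\|)=O\Big(\sum_{l<i}b_l(t-1)\Big).$$

In either case,

$$b_i(t+1)\le q_0b_i(t)+C_1\sum_{l<i}b_l(t-1)+C_1\theta\|\mathbf R_t\|.$$

This holds for $i=0$ too, by (5) and Lemma 5.4. For $0<\varpi\le1/2$, the potential $\Psi_t=\sum_i\varpi^ib_i(t)$ therefore satisfies

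$$\Psi_{t+1}\le(q_0+2C_1\theta\varpi^{-I_0})\Psi_t+2C_1\varpi\Psi_{t-1}.$$

Choose $\varpi$, and then $\theta$, so that the two coefficients sum to less than 1. It follows that $\|\mathbf R_t\|\le C_2q^t\|\mathbf R_0\|$ for some $q<1$.

**Step 3: conclusion.** By (5), $\|\mathbf S_{t+1}\|=O(q^t\|\mathbf X_0-\mathbf U\|)$. If $\varrho$ is small enough, the iterates never leave the ball of radius $\theta$ around $\mathbf U$. They converge at the stated rate to a point $\mathbf X_\infty$ with $\mathbf R(\mathbf X_\infty)=\mathbf 0$.

Both $\mathbf X_\infty$ and $\mathbf U$ span invariant subspaces. For each spectral projector $\mathbf P$ of $\mathbf A$, the orthogonal projectors $\mathbf P\mathbf X_\infty\mathbf X_\infty^\top$ and $\mathbf P\mathbf U\mathbf U^\top$ are at distance less than 1, so they have equal rank. Hence $f(\mathbf X_\infty)=f(\mathbf U)$ and $\mathbf X_\infty\in\mathcal U$. ∎

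## B PROOF OF THEOREM 5.2

### Proof of Lemma 5.5

The differences $\mathbf S$ and $\mathbf Y$, divided by $g_1$, are analytic in $g_1$. Replacing $v$ by $-v$ is a $\mathbf G$-isometry, so the BB quotients are even in $g_1$. Thus, wherever $\langle w,\mathbf Mw\rangle_{\mathbf G}>0$, the number $\mu_j$ is an analytic function of $w=w^{(j)}$, $\mu_{j-1}$, and $(g_1^{(j)})^2$ near $g_1=0$. At $g_1=0$, and for any scalar $c_j$,

$$\mu_j-c_j=\frac{\sum_{i,l}G_{il}\,\tilde w_i(\sigma_l-c_j)w_l}{\sum_{i,l}G_{il}\,\tilde w_iw_l},\qquad \tilde w=\begin{cases}w,&j\text{ even},\\ \mathbf Mw,&j\text{ odd}.\end{cases}\tag{7}$$

We use $c_0=c_4=\sigma_1$, $c_1=c_2=c_3=1$, and $c_5=c_6=c_7=\sigma_2$.

**Step 1: eight steps at $\Theta=0$.** The factor $\mu_1-\sigma_4$ in (4) will be of order $h^{12}$. For now, replace this one factor by $h^{12}\tau$, where $\tau$ is an independent variable. The modified map agrees with the true one whenever

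$$\nu-h^{-2}(1-\mu_1)=h^{10}\tau.\tag{8}$$

We work near the base point

$$z=u=-\tfrac1{\sqrt2},\quad \omega=\tfrac12,\quad D=1,\quad \tau=\tfrac14,\quad (b,\ell,\nu,\beta)=(\sqrt2,2,4,-2).$$

Define

$$p=-u(u+b),\qquad m=-\frac{b\ell}u,\qquad \xi=-\frac{z\omega}p,\qquad W=-\frac u{\ell p}.$$

Their base values are $\frac12$, $4$, $\frac1{\sqrt2}$, and $\frac1{\sqrt2}$. Also put

$$z^+=-\frac1{\ell\xi},\qquad \omega^+=\ell^2\xi^6,\qquad u^+=\frac{b^2p}{u\ell^2\xi^2},\qquad D^+=\frac{D\tau\nu^2W}{mbp}.\tag{9}$$

Write $P\doteq P'$ if $P/P'$ is a rational function of $h$ and the above variables that is regular and equal to 1 at $h=0$, near the base point. We claim that the following table holds in this sense.

| $j$ | $w_2^{(j)}$ | $w_3^{(j)}$ | $w_4^{(j)}/w_3^{(j)}$ | $\mu_j-c_j$ |
|---|---|---|---|---|
| 0 | $h^3z$ | $h^3u$ | $h^6D$ | $w_3(w_3+bh^3)\doteq-h^6p$ |
| 1 | $-h^5z\omega/\ell$ | $-hu/\ell$ | $h^6D$ | $-bh^3/w_3\doteq-h^2m$ |
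| 2 | $h\xi$ | $h^{-5}W$ | $h^6D$ | $-bh^3/w_3\doteq-h^8b/W$ |
| 3 | $h\xi$ | $-h^{-3}b/p$ | $-h^{16}D\tau/m$ | $-bh^3/w_3\doteq h^6p$ |
| 4 | $h\xi$ | $h^5b^2/(pW)$ | $h^{10}D\tau\nu W/(mb)$ | $\sigma_2w_2^2\doteq h^4\ell\xi^2$ |
| 5 | $h\xi$ | $h^{11}b^2/W$ | $h^6D^+$ | $-\sigma_1/w_2^2\doteq-h^4/\xi^2$ |
| 6 | $-1/(h\xi)$ | $h^7\ell^2u^+$ | $h^6D^+$ | $-\sigma_2/w_2^2\doteq-h^4\ell\xi^2$ |
| 7 | $h/(\ell\xi^3)$ | $-h^5\ell u^+$ | $h^6D^+$ | $-\sigma_1/w_2^2\doteq-h^4\omega^+$ |
| 8 | $h^3z^+$ | $h^3u^+$ | $h^6D^+$ | |

The table is verified row by row. Row $j+1$ follows from row $j$ and $\mu_{j-1}$ by (4). The last column follows from (7), where the terms $(i,l)$ of lowest order in $h$ are as follows.

| $j$ | 0 | 1, 2, 3 | 4 | 5, 6, 7 |
|---|---|---|---|---|
| numerator | $(1,3),(3,3)$ | $(3,1)$ | $(2,2)$ | $(1,1)$ |
| denominator | $(1,1)$ | $(3,3)$ | $(1,1)$ | $(2,2)$ |

In every row $\langle w,\mathbf Mw\rangle_{\mathbf G}>0$, as required for (7). Since $\sigma_1/\mu_j=O(h^2)$ for $j\ne0$, we also get

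$$r=\prod_{j=-1}^{6}(1-\sigma_1/\mu_j)\doteq-\frac p{1-p}.\tag{10}$$

We next measure the influence of the controller. Let $e_j=\partial\log|\mu_j-c_j|/\partial\log|w_4|$ in (7), with $w_2$ and $w_3$ held fixed. Inserting the table into the terms of (7) that contain $w_4$ gives

$$\begin{aligned}
e_0&\doteq\frac{(G_{14}+G_{24}w_2)w_4}{-h^6p}, & e_1&\doteq\frac{G_{14}w_4}{G_{13}w_3}, \qquad e_7\doteq-\frac{G_{24}w_2w_4}{\sigma_1},\\
e_2&=h^6\Big(\frac{\nu W}b(\beta D+2D^2)+O(h)\Big), & e_3&,\dots,e_6=O(h^{14}).
\end{aligned}\tag{11}$$

The leading part of $e_2$ comes from the numerator terms $(3,4)$ and $(4,4)$. The function $h^{-6}e_2$ is rational and regular at $h=0$.

**Step 2: the periodic orbit.** Fix $u=-1/\sqrt2$ and $D=1$. Consider seven equations in the unknowns $(b,z,\omega,\ell,\nu,\tau,\beta)$: the four fixed-point equations of the modified map, the equation $r=-1$, Equation (8), and

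$$h^{-6}e_2=-\tfrac{57}{32}h^4.\tag{12}$$

They are analytic at $h=0$, where the base point solves them by (9)-(11). Their Jacobian there is block triangular with invertible diagonal blocks:

- The equation $r=-1$ reads $p=1/2$ and determines $b$.
- The fixed-point equations for $z,\omega,u$ determine $z,\omega,\ell$. With hats denoting logarithmic differentials, their linearization is $\hat z=-\hat\ell-\hat\xi$, $\hat\omega=2\hat\ell+6\hat\xi$, and $\hat\ell+\hat\xi=0$, where $\hat\xi=\hat z+\hat\omega$. This forces $\hat\xi=4\hat\xi$, so all of them vanish.
- Equation (8), the equation $D^+=D$, and Equation (12) then determine $\nu$, $\tau$, and $\beta$, in this order.

The implicit function theorem gives a solution within $O(h)$ of the base point, at which the Jacobian is still invertible.

Now fix a small $h>0$, and evaluate the first six equations at $\Theta=\eta$ in place of $\Theta=0$. A second use of the implicit function theorem gives solutions that are analytic in $\eta$. By (8), they are fixed points of the true map. This proves i).

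**Step 3: stability of the direction.** We differentiate the true map at $\eta=\Theta=0$, with the parameters held fixed. By (3), (11), and (12),

$$32h^{-10}(e_0,e_1,e_2,e_7)=(65,\ 10,\ -57,\ 90)+O(h).$$

We use the coordinates $\log|z|$, $\log\omega$, $\log|u|$, and $\frac1{32}h^{10}\log D$, with differentials $\hat z,\hat\omega,\hat u,\hat d$. The identities in this step hold up to linear forms in these four variables with coefficients $O(h)$.

If $\sigma_i\ne c_j$ and $(j,i)\ne(1,4)$, then $|\mu_j-c_j|=O(h^2)|\mu_j-\sigma_i|$. Such factors in (4) contribute only to the error, and the same is true of $\mu_{-1}-\sigma_i$ for $i\ne2$. Let $\hat p$, $\hat m$, and $\hat\xi$ be the logarithmic differentials of $\mu_0-\sigma_1$, $\mu_1-1$, and $w_2^{(2)}$. Since $\partial p/\partial u=-(2u+b)=O(h)$, rows 0-2 give

$$\hat p=65\hat d,\qquad \hat m=-\hat u+10\hat d,\qquad \hat\xi=\hat z+\hat\omega-\hat p,\qquad \mathrm d\log|\mu_2-1|=\hat p-\hat u-57\hat d.$$

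The exceptional factor satisfies $h^{10}\,\mathrm d\log(\mu_1-\sigma_4)=-(m/\tau)\hat m=-16\hat m$. Hence

$$\hat d^+=\hat d-\hat m/2.$$

The product $w_3^{(3)}(\mu_3-1)$ has vanishing logarithmic differential, so $w_3^{(5)}$ has the same one as $\mu_2-1$. Rows 4-8 now give

$$\hat u^+=\hat p-\hat u-57\hat d-2\hat\xi,\qquad \hat z^+=-\hat\xi,\qquad \hat\omega^+=6\hat\xi+90\hat d^+.$$

Thus $\mathbf J=\mathbf J_0+O(h)$, where $\mathbf J_0$ annihilates $(1,-1,0,0)$ and acts on $(\hat z+\hat\omega,\hat u,\hat d)$ by

$$\bar{\mathbf J}_0=\begin{pmatrix}5&45&-685\\-2&-1&138\\0&\frac12&-4\end{pmatrix}.$$

The trace of this matrix is $0$. Its principal $2\times2$ minors sum to $85-20-65=0$, and its determinant is $-325-360+685=0$. So $\mathbf J_0$ is nilpotent, which proves ii) for small $h$. From (10) we also obtain

$$\mathrm d\phi=4\hat p=260\,\hat d.\tag{13}$$

**Step 4: dependence on the amplitude.** Consider two consecutive iterates, and let bars denote their averages. Put $s=\mathbf S$ and $y=-\mathbf Y$. We have exactly

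$$y=-(\mathbf A+\bar\rho\mathbf I)s+2(\bar x^\top\mathbf As)\bar x.$$

The increment of $v$ is parallel to $g$, the value at the first of the two iterates. Let $a_1=\bar v^\top g$ and $a_2=\bar v^\top\mathbf Mg$. Expanding $x=(1,v)/\sqrt{1+\|v\|^2}$ gives, up to a common scalar factor and terms of order at least four in $g_1$,

$$s=(-a_1,\ g-a_1\bar v),\qquad y=(-2a_2,\ \mathbf Mg-a_1\bar g-\bar\rho g-2a_2\bar v).\tag{14}$$

Let $\mu_j'$ be the partial derivative of $\mu_j$ with respect to $(g_1^{(j)})^2$ at zero. It is found by setting $g_1=1$ and $\rho=v^\top\mathbf Mv$ in the first corrections that (14) makes to the inner products, and in the term $\rho$ of $\mu=1/\alpha+\rho$. With this scaling, $\|v\|\le V=O(h^{-6})$ along the orbit.

For $j=2$, each of

$$a_1,\quad a_2,\quad \bar\rho,\quad \langle g,\bar v\rangle_{\mathbf G},\quad \langle\mathbf Mg,\bar v\rangle_{\mathbf G},\quad \langle g,\bar g\rangle_{\mathbf G}$$

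equals $\frac12w_3^2(1+O(h))$, while $\rho=O(h^{-6})$ at the next iterate. The relative corrections to $\langle s,s\rangle_{\mathbf G}$ and $\langle s,y\rangle_{\mathbf G}$ are therefore $-\frac14w_3^2$ and $-w_3^2$ to leading order. Hence $\mu_2'=-\frac34w_3^2(1+O(h))$, and

$$N:=\frac{\mu_2'}{\mu_2-1}=\tfrac3{16}h^{-18}(1+O(h))>0.$$

For $j=3$, both $\|g\|$ and $\|\mathbf Mg\|$ are of order $h^{-3}$, the product $\langle g,\mathbf Mg\rangle_{\mathbf G}$ is of order $h^{-6}$, and $a_1,a_2,\bar\rho=O(h^{-6})$. Thus (14) gives $\mu_3'=O(h^{-9})$.

For the other $j$, let $H$ be the larger of the norms of $g$ at the two iterates. We have $|a_1|\le V\|g\|$, $|a_2|\le V\|\mathbf Mg\|$, and $\rho\le VH$. Hence (14) gives

$$\frac{|\mu_j'|}{\mu_j}=O\Big(\frac{V^2\|g\|\|\mathbf Mg\|+VH\|g\|^2}{\langle g,\mathbf Mg\rangle_{\mathbf G}}\Big).$$

By the table, this is $O(h^{-15})$ for $j=0$, and $O(h^{-13})$ for $j=1,4,5,6,7$. In all cases,

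$$\frac{\mu_j'}{\mu_j-c_j}=O(h^{-15})=O(h^3N)\qquad(j\ne2).$$

Along the orbit, $(g_1^{(j)})^2=\Theta(1+O(h))$. We add these forcing terms to the chain rule of Step 3. The term at $j=2$ enters $\hat u^+$ with coefficient 1, and every other contribution is $O(hN)$. In the coordinates of Step 3,

$$\partial_\Theta F=N\big((0,0,1,0)+O(h)\big),\qquad \partial_\Theta\phi=O(hN).$$

Finally, $(\mathbf I-\bar{\mathbf J}_0)^{-1}(0,1,0)^\top=(-\frac{235}2,-20,-2)^\top$. By (13),

$$E=N(-520+O(h))<0,$$

which proves iii). ∎

### Proof of Lemma 5.6

By ii), there is a norm in which $F$ is a $q$-contraction in $\zeta$ near $(\zeta_0,0,0)$, for some $q<1$. Let $\zeta(\Theta)$ be its fixed point, and put $\psi(\Theta)=\phi(\zeta(\Theta),\Theta)$. Both depend smoothly on $\Theta$ and $\eta$. By i), $\zeta(\eta)=\zeta_\eta$ and $\psi(\eta)=0$. By iii), $\psi'$ is negative and bounded on a neighborhood of $0$ that does not depend on $\eta$.

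Let $d=\|\zeta-\zeta(\Theta)\|$ and $\pi=\Theta|e^{\psi(\Theta)}-1|$. One application of the map gives

$$\Theta^+-\Theta=\Theta(e^{\psi(\Theta)}-1)+O(\Theta d).$$

For small $\Theta>0$, the first term points toward $\eta$ and has size $\pi\le|\Theta-\eta|$. So, for a constant $C$ independent of $\eta$,

$$|\Theta^+-\eta|\le|\Theta-\eta|-\pi+C\Theta d,\qquad d^+\le qd+C\pi+C\Theta d.$$

For small $\Theta$, the potential $\Psi=|\Theta-\eta|+d/(2C)$ therefore satisfies

$$\Psi^+\le\Psi-\frac\pi2-\frac{1-q}{4C}\,d.$$

Hence the sets $\{\Theta>0,\ \Psi\le c\}$ are invariant for all $c$ below a bound independent of small $\eta$. This gives stability and the neighborhood $\mathcal N$.

Along any orbit in these sets, $\Psi$ converges, while $d$ and $\pi$ tend to zero. Thus $\Theta$ tends to $0$ or to $\eta$. If it tended to $0$, then $\phi$ would tend to $\psi(0)>0$ and $\Theta$ would eventually increase, which is a contradiction. ∎

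### Proof of Theorem 5.2

Take $h=\gamma^{1/6}$ and the parameters of Lemma 5.5, with $\eta>0$ sufficiently small. Let $w^{(3)}$ and $\mu_2$ be the values on the orbit at $\eta=\Theta=0$. Set $L=1/(\alpha_0\mu_2)$, and define the pair in the original coordinates by

$$\mathbf B=\mathbf G^{-1},\qquad \mathbf A=L\,\mathbf G^{-1/2}\big(2\mathbf I-\operatorname{diag}(0,\mathbf M)\big)\mathbf G^{-1/2}.$$

Both matrices are positive definite. The top eigenvalue is simple, the relative gap is $h^6=\gamma$, and the normalized problem is the one analyzed above. By (3), the extreme eigenvalues of $\mathbf G$ are $1\pm\sqrt2h^3+O(h^4)$. Hence $\kappa(\mathbf B)=1+\sqrt{8\gamma}+O(\gamma^{2/3})$.

At the fixed point $(\zeta_\eta,\eta)$, eight steps replace $v\ne0$ by $-v$. This gives an orbit of period 16 that avoids $\mathcal U$. It is asymptotically stable by Lemma 5.6.

The algorithm starts at $j=3$ with normalized step-size $\alpha_0L=1/\mu_2$. By continuity, if $\mathbf X_0$ has $w$ close enough to $w^{(3)}$ and $|g_1|>0$ small enough, then after five steps its state lies in $\mathcal N$ with $\Theta>0$. These initial points form an open set whose closure contains the solution $v=0$. By Lemma 5.6, all of them are attracted to the periodic orbit. ∎
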